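# Bounded-Memory Gossip for Exact U-statistics: Near-Optimal Schedules on Every Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to a polylogarithmic factor, how many synchronous gossip rounds a connected undirected network needs to compute a U-statistic of fixed order exactly. Each node stores a fixed number of observations, observations are moved or copied whole, and the kernel is a black box. The answer is expressed through linear programs on the network, and a near-optimal schedule can be prepared from the topology in randomized polynomial time. A special case is a polylogarithmic approximation algorithm for the acquaintance time of every connected graph. The proofs combine a second moment bound for random walks with long flights and an emulation of independent walkers by swaps.

**Keywords:** Gossip algorithm, U-statistics, Acquaintance time, Markov chains, Approximation algorithm.

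## 1. INTRODUCTION

A *gossip algorithm* lets the nodes of a network work out a function of all their data while each node talks to one neighbor at a time. For averages, the influence of the network on the running time is well understood, see Boyd et al. (2006). Pelckmans and Suykens (2009) carried the subject over to statistics that compare observations with each other. In their algorithms each node has two data registers, neighbors swap contents, and a kernel is evaluated when two observations come together. They bounded the error through the spectral gap and asked for lower bounds. Colin et al. (2015, 2026) developed and analyzed further algorithms of this kind. We address the question behind this work: how many rounds does the *best* bounded-memory algorithm need on a given network?

Let node $i$ hold the observation $Z_i$, and let $h$ be a symmetric kernel with $k\ge2$ arguments. The target is

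$$U_n=\binom nk^{-1}\sum_{i_1<\dots<i_k}h(Z_{i_1},\dots,Z_{i_k}). \tag{1}$$

Examples are Kendall's $\tau$ ($k=2$) and the unbiased distance covariance ($k=4$). If $h$ is available only through evaluations, an exact algorithm must bring every $k$-subset of the observations together.

The simplest version of this task has its own literature. Place an agent on each vertex of a graph $G$, and swap along a matching in each round. The *acquaintance time* $\mathcal{AC}(G)$ of Benjamini et al. (2014) is the least number of rounds after which every two agents have been adjacent. Its worst case is $\Theta(n^{3/2})$ (Angel and Shinkar (2016)). It has been estimated for random graphs and hypergraphs (Kinnersley et al. (2013), Müller and Prałat (2015), Dudek and Prałat (2016)), and it reappears in quantum swap networks (O'Gorman et al. (2019)).

Benjamini et al. (2014) showed that approximating $\mathcal{AC}$ within a factor below 2 is NP-hard. Their algorithms assume $\mathcal{AC}(G)=1$, in which case they find a strategy of $O(\log n)$ rounds. To our knowledge, only ratios polynomial in $n$ were known for general graphs. Without a memory constraint, Hu et al. (2021) treat the all-pairs problem on trees, and Gopalan et al. (2025) treat its approximate two-party version.

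We define a network parameter $\Lambda$ and prove the following in the model of Section 2, for fixed $k$ and a fixed number of registers per node.

- The optimal number of rounds lies between $c\Lambda$ and $C\Lambda(\log n)^{16k+5}$. The lower bound allows copying. The upper bound uses only swaps, and a schedule within this factor of the optimum is computed centrally in randomized polynomial time (Theorem 2).
- The acquaintance time has a polynomial-time polylogarithmic approximation (Corollary 1).
- On every connected vertex-transitive graph of degree $d$, the acquaintance time plus one is $n/d$ up to a polylogarithmic factor (Corollary 2).
- With one register per node, the number of terms of (1) obtainable in $T\le n^k$ rounds is determined up to a polylogarithmic factor (Theorem 1).

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $k$ and on the number $b$ of registers per node. For edge weights $w$, let $w(\partial A)$ be the weight of the edges leaving a vertex set $A$, and put $\|\nabla g\|_w=\sum_{uv\in E}w_{uv}|g(u)-g(v)|$. We use Chernoff's bound in the following form: a sum of independent $[0,1]$-valued variables with mean at most $r/6$ reaches $r$ with probability at most $2^{-r}$.

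Section 2 gives the model, the parameter $\Lambda$ and the lower bound. Section 3 constructs the schedules, first for partial sums and then for $U_n$. Section 4 discusses what remains open.

## 2. SYNCHRONOUS TIME MODEL

The network $G_0$ is a connected undirected graph on $n\ge k$ nodes. Each node has $b\ge1$ registers, each holding one observation. Initially all registers of node $i$ hold $Z_i$.

The *register graph* $G=(V,E)$ has the $N=bn$ registers as vertices. Two registers are adjacent if their nodes are equal or adjacent, so $G=G_0$ when $b=1$. A *site* is a connected set of $k$ registers, and $H\subset V^k$ is the set of all orderings of sites.

Fix $\Delta\in\{1,2,\dots,\infty\}$. A *round* has two steps.

1. A matching of $G_0$ is chosen. Simultaneously, every register receives the content of a *source* register belonging to its own node or to the partner of that node.
2. The kernel is evaluated on a family of sites in which each register occurs at most $\Delta$ times.

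The algorithms of Pelckmans and Suykens (2009) fit this description with $b=2$ and $\Delta=1$, at no more than two rounds per iteration. The choice $\Delta=\infty$ places no limit on local comparisons.

A *schedule* is a sequence of rounds. It is *complete* if it evaluates every $k$-subset of the observations. Let $T^*$ be the least length of a complete schedule. Any execution of an exact black-box algorithm on distinct observations is complete, since an unevaluated term of (1) could be changed without being noticed.

Two quantities will govern $T^*$. The first is a vertex version of the flow number of Kolman and Scheideler (2006).

**Definition 1. (Routing parameter).** $R$ is the least integer $r\ge1$ for which there are random simple paths $\gamma_{uv}$ from $u$ to $v$, for all $u,v\in V$, with at most $r$ edges and

$$\sum_{u,v}\mathbb P(z\in\gamma_{uv})\le rN\qquad\text{for all }z\in V. \tag{2}$$

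Clearly $R\le N$. The second quantity measures how fast new subsets can be supplied to the sites.

**Definition 2. (Plans).** A *plan of horizon $T$* consists of $w:E\to[0,1]$ and $\eta:V^k\to[0,1]$, with $\eta=0$ outside $H$, such that

$$\sum_{e\ni v}w_e\le1,\qquad\sum_{x\ni v}\eta(x)\le\Delta\qquad\text{for all }v\in V, \tag{3}$$

and, for all nonempty $A_1,\dots,A_k\subset V$,

$$\frac{\eta(A_1\times\dots\times A_k)}{|A_1|\cdots|A_k|}\le\frac1T+\sum_{i=1}^k\frac{w(\partial A_i)}{|A_i|}. \tag{4}$$

Let $\rho(T)$ be the largest total mass $\eta(H)$ of such a plan, and set

$$\Lambda=N^k/\rho(R). \tag{5}$$

Here $w_e$ is a rate of exchanges and $\eta(x)$ a rate of new evaluations. Condition (4) says that a tuple evaluated inside a box either started there or entered through its boundary. Taking all $A_i=V$ gives $\rho(T)\le N^k/T$, so $\Lambda\ge R$.

For an example, take $k=2$, $b=1$, $\Delta=\infty$, and attach $r$ paths of $r$ vertices to a center. Then $R\ge cr^2$. Summing (4) over the boxes $A\times A$, with $A$ one of the paths, and adding the $2r$ tuples at the center gives $\rho(R)=O(r)$. Hence $\Lambda\ge cn^{3/2}$, in agreement with the bottleneck bound of Benjamini et al. (2014).

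For computation we use a stronger condition than (4). In the Cartesian power $G^k$, an edge *over* $e\in E$ moves one coordinate along $e$. A *flow plan* is a pair $(w,\eta)$ satisfying (3), with the same ranges and support, together with a flow in $G^k$ such that

- every $x\in V^k$ supplies at most $1/T$ and absorbs $\eta(x)$;
- every edge over $e$ carries at most $w_e$.

The cut around a box shows that a flow plan is a plan. The largest mass $\rho_f(T)\le\rho(T)$ of a flow plan is the value of a linear program of size $N^{O(k)}$. It is nonincreasing in $T$ and at least $1/T$. Scaling the flow shows that $T\rho_f(T)$ is nondecreasing. Put $\Lambda_f=N^k/\rho_f(R)$.

**Proposition 1. (Schedules give flow plans).** If a schedule of $T$ rounds evaluates $q$ different $k$-subsets, then $\rho_f(T)\ge q/(2bT)$.

*Proof:* For each subset choose one evaluation, say in round $t$, and order its site as $x^t\in H$. Following sources backwards gives tuples $x^t,x^{t-1},\dots,x^0$. Join $x^{s-1}$ to $x^s$ by changing the coordinates in order. This yields a walk in $G^k$. Different subsets have different starting points, because $x^0$ determines the subset.

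Consider a directed edge of $G^k$ used in round $s$ to change coordinate $i$. At its tail, the coordinates before $i$ refer to contents after the round, and the others to contents before it. So the directed edge and $s$ determine the subset.

For $e\in E$, let $a_e$ count the pairs consisting of a round and an orientation $(u,v)$ of $e$ such that $u$ is the source of $v$ in that round. Each edge over $e$ is then traversed at most $a_e$ times. In one round a register has one source and is the source of at most $2b-1$ others, so $\sum_{e\ni v}a_e\le2bT$.

Send flow $1/(2bT)$ along each walk, let $\eta$ be the absorbed flow, and put $w_e=a_e/(2bT)$. At most $T$ walks end at a given tuple, and at most $\Delta T$ end at tuples containing a given register. Hence this is a flow plan of mass $q/(2bT)$. □

**Proposition 2. (Complete schedules give paths).** $R\le3bkT^*$.

*Proof:* Take a complete schedule of length $T=T^*$, and let $V_l$ be the set of registers that ever hold $Z_l$. Each register lies in at most $T+1$ of these sets.

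Join registers of the same node directly. For registers $u,v$ of nodes $i\ne j$, choose a uniform $k$-set $I\supset\{i,j\}$. Go from $u$ to a site where $I$ is evaluated, along the route of the copy of $Z_i$ used there. Cross the site, and follow the route of $Z_j$ backwards to $v$. After erasing loops, this path has at most $2(T+1)+k-1\le3kT$ edges and lies in $\bigcup_{l\in I}V_l$.

For uniform $(i,j)$ the set $I$ is uniform, so it contains a given $l$ with probability $k/n$. The sum in (2) is therefore at most $b^2(T+1)k(n-1)+b^2\le2bkTN$. □

The two propositions and the monotonicity of $\rho_f$ give

$$\rho_f(R)\ge\rho_f(3bkT^*)\ge\frac{\rho_f(T^*)}{3bk}\ge\frac{\binom nk}{6b^2kT^*},\qquad\text{so}\qquad\Lambda\le\Lambda_f\le CT^*. \tag{6}$$

## 3. GOSSIP SCHEDULES FOR U-STATISTICS

The schedules below never copy, so we regard the $N$ initial contents as distinct *tokens*. A *layer* swaps tokens along a matching of $G$. It induces a multigraph of degree at most $b$ on the nodes, and thus takes at most $2b$ rounds. The tokens at the ends of a path with $\ell$ edges can be transposed by $2\ell-1$ swaps, with all other tokens returning to their places.

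Put $K=\lceil4(k+5)\log_2N\rceil$. We assume that $N$ exceeds a suitable constant. For bounded $N$ the theorems are immediate, since swaps on a connected graph generate all permutations.

### 3.1 Computing a partial sum

The aim is to realize the mass of a plan. Ordinary random walks are wasteful, because on a graph such as a path they meet the same partners again and again. We use walks that also make long flights, at rates read off from the following tree.

**Proposition 3. (Räcke (2002); polynomial time by Bienkowski et al. (2003) and Harrelson et al. (2003)).** Let $G$ have positive edge weights $\omega$ with polynomially bounded ratios. One can construct in polynomial time a rooted tree of height $O(\log N)$, with leaf set $V$, that has the following property. Identify each non-root tree vertex with the set $S\subsetneq V$ of leaves below it. If symmetric demands $W\ge0$ satisfy

$$\sum_{u\in S,\,v\notin S}W(u,v)\le\omega(\partial S)\qquad\text{for all such }S, \tag{7}$$

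then they can be routed as a multicommodity flow in $G$ with load $O(\log^4N)\,\omega_e$ on each edge $e$.

**Lemma 1. (Flight rates).** Let $w\ge0$ satisfy $\sum_{e\ni v}w_e\le1$ for all $v$. There are symmetric rates $W(u,v)\ge0$ and random simple paths $\pi_{uv}$ from $u$ to $v$, for $u\ne v$, such that

$$\max_u\sum_vW(u,v)\le2,\qquad\max_z\sum_{u,v}W(u,v)\,\mathbb P(z\in\pi_{uv})\le CK^4. \tag{8}$$

Moreover, the Laplacian $Lg(u)=\sum_vW(u,v)(g(u)-g(v))$ satisfies

$$\|\nabla g\|_w\le CK\|Lg\|_1\qquad\text{for all }g:V\to\mathbb R. \tag{9}$$

*Proof:* Apply Proposition 3 to $\omega=w+1/N$. Give the tree edge from $S$ to its parent $S^+$ the conductance $\omega(\partial S)$. Let $\hat g$ be the harmonic extension of $g$ from the leaves to the tree.

The Schur complement of a Laplacian is a Laplacian. Hence the energy of $\hat g$ equals $\frac12\sum_{u,v}W(u,v)(g(u)-g(v))^2$ for some symmetric $W\ge0$, and $Lg(u)$ is the current leaving the leaf $u$.

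The function $g=1_S$ has an extension of energy $\omega(\partial S)$, namely the indicator of the subtree of $S$. The harmonic extension minimizes energy, so (7) holds. The case $S=\{u\}$ gives the first bound in (8). Draw $\pi_{uv}$ from a path decomposition of the resulting flow. A path through $z$ uses an edge at $z$, and these edges have total weight at most 2. This gives the second bound.

Finally, bound $|g(u)-g(v)|$ by the sum of the increments of $\hat g$ along the tree path, and apply Kirchhoff's current law:

$$\|\nabla g\|_w\le\sum_S\omega(\partial S)\,|\hat g(S)-\hat g(S^+)|=\sum_S\Big|\sum_{u\in S}Lg(u)\Big|.$$

Each $u$ belongs to $O(K)$ sets $S$, which proves (9). □

Inequalities of the form (9) also underlie electrical routing, see Kelner and Maymounkov (2011).

Define a Markov chain $Y$ as follows. When *resting* at $u$, it starts a flight to $v$ with probability $W(u,v)/2$, and with the remaining probability it rests for another step. A flight follows a fresh copy of $\pi_{uv}$ at one edge per step. The chain is resting again on arrival at $v$.

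Give mass 1 to each resting state, and mass $W(u,v)\mathbb P(\pi_{uv}=\pi)/2$ to each interior position of a flight $\pi$. By the symmetry of $W$, this measure is invariant. By (8), its mass over any vertex is at most some $B=O(K^4)$, so its total mass $M$ lies in $[N,BN]$. Start $Y$ from the normalized measure.

We also randomize the speed. Let $\sigma$ be uniform on $[1/2,1]$ and $\theta$ uniform on $[0,1)$, independent of each other and of $Y$, and put

$$X_t=Y_{\lfloor\sigma t+\theta\rfloor}. \tag{10}$$

The fractional part of $\sigma t+\theta$ is uniform given $\sigma$, so $X$ is stationary. It crosses at most one edge per step, and it is at any given vertex with probability at most $B/N$.

**Lemma 2. (Meeting probability).** Let $(w,\eta)$ be a plan of horizon $T\le N^k$. Let $H_1,\dots,H_T$ be independent random sets, each containing every $x\in H$ independently with probability $\eta(x)$. Take $k$ independent copies of $X$, independent of these sets. Let $\xi_t$ indicate that all $k$ copies are resting at time $t$, with their tuple of positions in $H_t$. Then

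$$\mathbb P(\xi_t=1\text{ for some }1\le t\le T)\ge\frac{c\,T\eta(H)}{K^2(BN)^k}. \tag{11}$$

*Proof:* First, any probability vectors $p_1,\dots,p_k$ on $V$ satisfy

$$\sum_y\eta(y)\prod_ip_i(y_i)\le\frac1T+\sum_i\|\nabla p_i\|_w. \tag{12}$$

To see this, clear the denominators in (4), take $A_i=\{p_i>s_i\}$, and integrate over $s_1,\dots,s_k>0$. The integrals of $|A_i|$ and $w(\partial A_i)$ are $1$ and $\|\nabla p_i\|_w$.

Next fix $u\in V$ and $t\ge1$. The successive resting states of $Y$ form a Markov chain with symmetric transition matrix $P=\mathrm{Id}-L/2$. Put

$$\lambda=\frac t{t+1},\qquad p=(1-\lambda)\sum_{j\ge0}\lambda^jP^j(u,\cdot).$$

The index $\lfloor\sigma t+\theta\rfloor$ lies in $\{0,\dots,t\}$ and takes each value with probability at most $2/t$. The rests of $Y$ up to time $t$ are among its first $t+1$ rests. Since $\lambda^t\ge1/e$,

$$\mathbb P(X_t\text{ rests at }v\mid X_0\text{ rests at }u)\le\frac2t\sum_{j=0}^tP^j(u,v)\le4e\,p(v). \tag{13}$$

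The identity $p-\lambda Pp=(1-\lambda)1_{\{u\}}$ gives $Lp=\frac2t(1_{\{u\}}-p)$. Hence $\|\nabla p\|_w\le CK/t$ by (9).

Now $\mathbb E\xi_s=\eta(H)/M^k$. Condition on the positions at time $s$, apply (13) to each copy, and then apply (12). This gives

$$\mathbb E[\xi_s\xi_{s+t}]\le C\Big(\frac1T+\frac Kt\Big)\mathbb E\xi_s.$$

For $\xi=\sum_{t=1}^T\xi_t$ we obtain $\mathbb E\xi^2\le CK^2\,\mathbb E\xi$, as $\log T=O(K)$. The claim follows from $\mathbb P(\xi>0)\ge(\mathbb E\xi)^2/\mathbb E\xi^2$. □

This is the usual second moment approach to hitting probabilities, as in Benjamini et al. (1995). The random speed is what allows (13) to ignore the durations of the flights.

Independent walkers may share a vertex, whereas tokens cannot. The next lemma removes this difficulty with no dependence on the degrees of $G$. Scheduling short transpositions by coloring their conflicts is an idea used by Angel and Shinkar (2016).

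**Lemma 3. (Emulation by swaps).** Let $(X_t)_{0\le t\le T}$, with $T\le N^k$, be any random sequence of vertices that stays put or crosses one edge in each step. Suppose that the law of $(X_t,X_{t+1})$ does not depend on $t$, and that $\mathbb P(X_t=v)\le B/N$ for all $t$ and $v$. Take

$$m=\lfloor N/(100kBK^2)\rfloor\ge2k$$

independent copies, called *walkers*. One can attach distinct tokens to the walkers and construct random *blocks* $0,\dots,T$ of $O(K^2)$ layers each, with the following property.

Condition on the trajectories of any $k$ walkers. Choose one or two times, at each of which these walkers occupy distinct vertices. Then, with probability at least $K^{-2k}/2$, all $k$ tokens are at the positions of their walkers at the ends of the corresponding blocks.

*Proof:* *Districts.* Choose a maximal family of disjoint connected $K$-sets, called *depots*. The components of the rest of $G$ are called *pockets*. A pocket has fewer than $K$ vertices, and all its outside neighbors lie in depots. Depots and pockets are both called *cells*.

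For distinct cells, let $a(Q,Q')$ be the probability that a step passes between them in either direction. Then

$$a(Q):=\sum_{Q'\ne Q}a(Q,Q')\le\alpha:=2BK/N.$$

Assign each pocket $Q$ independently to an adjacent depot $D$, with probability $a(Q,D)/a(Q)$, or to any adjacent depot if $a(Q)=0$. The sum of $a(Q)$ over the pockets assigned to $D$ has terms in $[0,\alpha]$ and mean at most $a(D)\le\alpha$. By Chernoff's bound, with probability at least $1/2$ it is at most $(K-1)\alpha$ for every $D$. Fix such an assignment.

A depot together with its pockets is a *district*. A district $A$ has at least $K$ vertices, induces a connected graph of diameter less than $3K$, and satisfies $\sum_{Q\subset A}a(Q)\le K\alpha$.

Call the trajectories *calm* if, for every district $A$,

- at most $|A|/2$ walkers are in $A$ at any time;
- at most $K$ walkers enter or leave a cell of $A$ in any step.

For the $m-k$ unconditioned walkers, these counts have means at most $|A|/24$ and $1$. They reach $|A|/4$ and $K/2$, respectively, with probability at most $2^{-K/4}$ each. Since $k\le K/4$, calmness fails with conditional probability at most $2N(T+1)2^{-K/4}\le1/4$. In that case we attach tokens arbitrarily and use empty blocks.

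*The blocks.* Suppose that the trajectories are calm. A token is *settled* if it is attached to a walker and lies in that walker's current cell. We maintain two properties at the end of each block:

(i) every attached token lies in its walker's district;

(ii) a cell $Q$ containing $n_Q$ walkers holds $\min(n_Q,|Q|)$ settled tokens.

Districts are at most half full, so tokens can be attached to satisfy both properties at time 0. Block 0 consists of step (c) below. Each later block consists of (a), (b) and (c).

(a) For each walker that has changed district, transpose its token with an unattached token of the new district. There are enough of these, since $A$ has at least $|A|/2$ unattached tokens and at most $|A|/2$ arrivals. Each transposition uses a path of length $O(K)$ inside two adjacent districts. A district takes part in at most $K$ of them, so they split into $2K$ batches with disjoint districts. This restores (i).

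(b) Define the *deficit* of a cell as $\min(n_Q,|Q|)$ minus its number of settled tokens. It is at most the number of walkers that have just entered or left the cell. The total deficit of a district is therefore at most $2K$.

A cell with positive deficit contains a walker whose token is elsewhere in the district. It also holds a token that is not settled. Transposing these two tokens displaces no settled token and lowers the total deficit. So at most $2K$ transpositions per district restore (ii), and the districts work in parallel.

(c) Permute the tokens of each cell uniformly and independently. This preserves (i) and (ii).

Each of the three steps takes $O(K^2)$ layers.

*Success.* Consider the event that some other walker shares a cell with one of the $k$ walkers at a chosen time. Its probability is at most $2k\cdot mBK/N\le1/4$. Thus, with probability at least $1/2$, this event fails and the trajectories are calm. The cells of our walkers then have $n_Q\le|Q|$ at the chosen times, so by (ii) all $k$ tokens are settled. At each chosen time, given all trajectories and all earlier permutations, step (c) places them correctly with probability at least $K^{-k}$. □

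**Algorithm 1: Meet**

*Require:* a plan $(w,\eta)$ of horizon $T\le N^k$.

1. Draw $m$ copies of the walk (10), and construct the blocks of Lemma 3.
2. Independently draw $H_1,\dots,H_T$ as in Lemma 2.
3. Run blocks $0,\dots,T$. After block $t\ge1$, evaluate the sites of $H_t$, provided no register occurs in more than $6\Delta+K+1$ of its members.

**Lemma 4. (Yield of Meet).** Algorithm 1 takes $O(TK^2)$ rounds. The expected number of different ordered $k$-tuples of tokens that it evaluates together is at least $cK^{-12k-2}\,T\eta(H)$.

*Proof:* For finite $\Delta$, the evaluated sites of $H_t$ split greedily into $k(6\Delta+K+1)$ families of disjoint sites. One round handles $\Delta$ families, so $O(K)$ rounds suffice. For $\Delta=\infty$, one round suffices.

Fix an ordered $k$-tuple of distinct walkers. Condition on their trajectories and on the first time $t$ with $\xi_t=1$. The membership of all other tuples in $H_t$ keeps its original law. By (3) and Chernoff's bound, the proviso in step 3 holds with probability at least $1-N2^{-K}\ge1/2$. Independently, by Lemma 3, the tokens are in place with probability at least $K^{-2k}/2$.

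Multiply by (11) and sum over the at least $(m/2)^k$ tuples of walkers. These have different tuples of tokens, and $m/(BN)\ge cK^{-10}$. □

**Theorem 1. (Optimal partial sums).** Let $G_0$ be connected, let $k\ge2$ be fixed, and let $b=1$. Let $q(T)$ be the largest number of different $k$-subsets that a schedule of $T$ rounds can evaluate. For every $\Delta$ and all $1\le T\le n^k$,

$$\frac{c\,T\rho(T)}{(\log n)^{12k+4}}\le q(T)\le2T\rho(T). \tag{14}$$

*Proof:* The upper bound is Proposition 1. For the lower bound, apply Lemma 4 to an optimal plan and fix an outcome whose yield is at least its mean. Cut this schedule into $O(K^2)$ pieces of at most $T$ rounds. One piece evaluates at least $cK^{-12k-4}T\rho(T)$ subsets. Swaps only permute the observations, so this piece evaluates equally many when run from the initial configuration. □

This has a direct statistical meaning. For i.i.d. observations and a completely degenerate square-integrable kernel, different terms of (1) are uncorrelated. Among weighted averages of the terms produced by a fixed $T$-round schedule, the least attainable variance is therefore $\mathrm{Var}(h)/q(T)$.

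### 3.2 Computing $U_n$

Algorithm 1 evaluates many subsets, but it does not control which ones. We therefore scatter the tokens between its runs.

**Lemma 5. (Scatter).** There is a random sequence of $O(RK^2)$ layers with the following property. For any two $k$-tuples $x,y$, each of distinct registers, it carries the tokens at $x$ to $y$ with probability at least $cK^{-4k}N^{-k}$.

*Proof:* Let $u_0,u_1,\dots$ be independent uniform vertices. Consider a walk whose $j$th epoch lasts $2R$ steps. In this epoch it follows a fresh copy of $\gamma_{u_ju_{j+1}}$ and then waits at $u_{j+1}$. Shift time by a uniform element of $\{0,\dots,2R-1\}$ to obtain a stationary walk $X$. By (2),

$$\mathbb P(X_t=z)\le\frac1N+\frac1{2R}\cdot\frac RN\le\frac2N.$$

With probability $1/2$ the shift is at least $R$, and then $(X_0,X_{2R})=(u_1,u_2)$. Hence $\mathbb P(X_0=u,X_{2R}=v)\ge1/(2N^2)$ for all $u,v$.

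Apply Lemma 3 with $B=2$ and $T=2R$. For any ordered $k$-tuple of distinct walkers, their tokens are at $x$ after block 0 and at $y$ after block $2R$ with probability at least $(2N^2)^{-k}K^{-2k}/2$. These events are disjoint for different tuples, and there are at least $(cN/K^2)^k$ tuples. Each event implies that the permutation performed by blocks $1,\dots,2R$ maps $x$ to $y$. These blocks form the required sequence. □

**Algorithm 2: Scatter-and-Meet**

*Require:* a plan $(w,\eta)$ of horizon $R$.

**while** the schedule is not complete **do**

1. Append an independent copy of the sequence in Lemma 5.
2. Append an independent copy of Algorithm 1 with $T=R$.

**end while**

The loop does not look at the data, so it is run once, in advance.

**Theorem 2. (Optimal exact computation).** Fix $k\ge2$ and $b\ge1$. For every connected network on $n\ge k$ nodes and every $\Delta$,

$$c\Lambda\le c\Lambda_f\le T^*\le C\Lambda(\log n)^{16k+5}. \tag{15}$$

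The upper bound is attained with swaps alone. It also covers delivering $U_n$ to all nodes, if they can store and transmit a running sum.

Moreover, $\Lambda_f$ is computable in deterministic polynomial time. A randomized polynomial-time algorithm finds, with high probability, a complete swap schedule of length $O(T^*(\log n)^{16k+5})$.

*Proof:* The lower bound is (6).

*Completeness.* Fix $k$ observations and one token for each. In a pass of the loop, let $\mathcal C$ be the set of position tuples, at the start of step 2, whose tokens are evaluated together during that step. This set is independent of step 1. Wherever our tokens are at the start of the pass, Lemmas 4 and 5 show that they are evaluated together with probability at least

$$cK^{-4k}N^{-k}\,\mathbb E|\mathcal C|\ge\delta:=cK^{-16k-2}R\,\eta(H)/N^k.$$

By a union bound, $\lceil(k+1)\ln N/\delta\rceil$ passes give a complete schedule with probability at least $1-1/N$. A pass takes $O(RK^2)$ rounds, so the total length is

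$$O\big(K^{16k+5}N^k/\eta(H)\big). \tag{16}$$

An optimal plan gives the upper bound in (15).

*Delivery.* At the first evaluation of each subset, one node of the site adds the value to its running sum. To combine these sums we construct a broadcast.

Summing Lemma 5 over $y_2,\dots,y_k$ shows that a scatter carries any $u$ to any $v$ with probability at least $\epsilon/N$, where $\epsilon=cK^{-4k}$. Suppose that $f$ registers are informed, and let their tokens carry the message to their destinations. The number $j$ of newly informed destinations satisfies $j\le f$ and $\mathbb Ej\ge\epsilon f(N-f)/N$.

The potential $(N-f)/f$ drops by at least $Nj/(2f^2)$, so its expectation contracts by a factor $1-\epsilon/2$. It starts below $N$, and it is at least $1/N$ unless it vanishes. Hence $O(K/\epsilon)$ scatters inform everyone with high probability.

The calls that first inform each node form a spanning tree. Running them backwards collects the total, and running them forwards distributes $U_n$. This takes $O(RK^{4k+3})$ rounds, which is within (15) because $R\le\Lambda$.

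*Running time.* For each $r\le N$, Definition 1 is a multicommodity flow problem in the time-expanded graph with $r+1$ levels. One bounds the expected number of visits to each vertex, and erases loops afterwards. Thus $R$, the paths $\gamma_{uv}$, an optimal flow plan and $\Lambda_f$ are all found by linear programming.

Lemma 1 requires Proposition 3, a Schur complement and one more flow computation. All path decompositions have polynomial support, so $Y$ has polynomially many states. The districts are found by sampling and checking. Polynomially many random bits simulate all draws with negligible error.

For an optimal flow plan, (16) is $O(K^{16k+5}\Lambda_f)$. This is polynomial in $n$, and by (6) it is $O(K^{16k+5}T^*)$. □

**Corollary 1. (Acquaintance time).** The acquaintance time of a connected graph on $n$ vertices can be approximated within a factor $O(\log^{37}n)$ in deterministic polynomial time. A strategy within this factor can be found in randomized polynomial time.

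*Proof:* Complete graphs have $\mathcal{AC}=0$. Otherwise take $k=2$, $b=1$ and $\Delta=\infty$. Then $T^*\le\mathcal{AC}(G)+1\le2\mathcal{AC}(G)$, and every complete swap schedule is an acquaintance strategy. Apply Theorem 2. □

In particular, approximation within $n^\varepsilon$ is not NP-hard for any fixed $\varepsilon>0$, unless P = NP.

The parameter $\Lambda$ can also be evaluated by hand. The next proof uses the ball-growth argument of Coulhon and Saloff-Coste (1993).

**Corollary 2. (Vertex-transitive networks).** Fix $k$ and $b$, and let $G_0$ be connected and vertex-transitive of degree $d$. Then

$$\frac{c\,n^{k-1}}{\min(\Delta,d^{k-1})}\le T^*\le\frac{C\,n^{k-1}(\log n)^{16k+6}}{\min(\Delta,d^{k-1})}. \tag{17}$$

In particular, $\mathcal{AC}(G_0)+1$ equals $n/d$ up to a polylogarithmic factor.

*Proof:* The register graph is vertex-transitive of degree $\Theta(d)$, and we now write $d$ for its degree. Each register lies in $\Theta(d^{k-1})$ sites. So a round evaluates $O(N\min(\Delta,d^{k-1}))$ subsets, which gives the lower bound.

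Vertices spaced three apart on a geodesic have disjoint neighborhoods. Hence a ball of radius $r$ has at least $\min(N,rd/3)$ vertices, and the diameter is at most $3N/d$. Uniform random geodesics load all vertices equally, so $R\le4N/d$.

Let $r$ range over the $J=O(\log N)$ powers of two up to $2N$. From every vertex, draw a uniform geodesic to a uniform point of its ball of radius $r$. Let $f_r(e)$ be the expected number of these paths that use $e$. By symmetry, $\sum_{e\ni v}f_r(e)\le2r$. Thus $w=J^{-1}\sum_rf_r/(2r)$ satisfies (3).

Given $0<|A|\le N/2$, take the least such $r$ whose balls have at least $2|A|$ vertices. Then $r\le\max(1,12|A|/d)$ and $f_r(\partial A)\ge|A|/2$. Therefore

$$\frac{w(\partial A)}{|A|}\ge\frac{\min(1,d/|A|)}{48J}. \tag{18}$$

Consider a box whose smallest side is $A_1$. Counting along spanning trees of sites shows that it contains at most $C|A_1|\prod_{i\ge2}\min(|A_i|,d)$ members of $H$. Their density in the box is thus at most $C\min(1,d/|A_1|)$. If $|A_1|\le N/2$, then by (18) this is at most $CJ\,w(\partial A_1)/|A_1|$. Otherwise it is at most $C/R$.

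Hence the constant function $\eta=cJ^{-1}\min(1,\Delta/d^{k-1})$ on $H$ completes a plan of horizon $R$. Its mass is at least $cN\min(\Delta,d^{k-1})/J$, and Theorem 2 applies. □

## 4. CONCLUSION

With bounded memory and a black-box kernel, the time needed to compute a U-statistic of fixed order is governed by the routing parameter $R$ and the box inequalities (4). On every connected network, these are the only obstructions up to a polylogarithmic factor. Copying observations gains at most that factor over swapping them.

Several questions remain. We have not optimized the exponent $16k+5$, and it is too large for practical use. Some gap between $\Lambda$ and the acquaintance time is unavoidable: the complete bipartite graph $K_{r,r}$ has $\Lambda=O(1)$, while its acquaintance time is $\Theta(\log r)$ (Benjamini et al. (2014)). Our schedules need a common clock and advance knowledge of the topology, and we do not know whether purely local rules can match them. Finally, the lower bound does not cover algorithms that encode observations jointly or exploit the structure of a particular kernel.
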